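\documentclass[reprint,amsmath,amssymb,aps,pra]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}

\begin{document}

\title{An elementary proof of the guarantee for POVM-based shadow tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shadow tomography with an informationally complete POVM predicts $L$
expectation values to accuracy $\epsilon$, with failure probability
$\delta$, from $B\log(2L/\delta)/(2\epsilon^2)$ copies of a state. Here
$\sqrt B$ is the range of the single-shot estimates. Acharya, Saha and
Sengupta proved this by inverting a measurement channel and quoting
Hoeffding's inequality. In this paper, we obtain the same bound, with the
same constant, using neither. With a device due to Catoni, the proof reduces
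to a difference of squares, the inequality $1+u\le e^u$, Markov's inequality
and a union bound. It also allows the range to be replaced by a second
moment. Finally, we show that one first derivative extends the guarantee to
the plain sample mean used in the original algorithm.
\end{abstract}

\maketitle

\section{Introduction}

An experiment on $n$ qubits can rarely collect enough data to determine a
$2^n\times2^n$ density matrix. Shadow tomography \cite{Aaronson} asks only
for a list of expectation values. Huang {\it et~al.}~\cite{Huang} obtain such
a list from randomized projective measurements and a median of means.
Acharya {\it et~al.}~\cite{Acharya} use an informationally complete Positive
Operator Valued Measure (POVM) instead. Their Theorem~1 says that
\begin{equation}
N\ge\frac{B\log(2L/\delta)}{2\epsilon^2}
\label{eq:main}
\end{equation}
copies suffice to predict $L$ observables. The constant $B$ is the squared
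range of the single-shot estimates, and it is bounded independently of $n$
for $k$-local observables.

How much machinery does this theorem need? Its algebraic half has already
been simplified. Nguyen {\it et~al.}~\cite{Nguyen} and Innocenti
{\it et~al.}~\cite{Innocenti} replace the synthetic measurement channel of
Ref.~\cite{Acharya} by least squares and by dual frames, respectively. Both
amount to expanding an observable in the POVM elements, as D'Ariano
{\it et~al.}~did \cite{DAriano}. The shortest earlier proof we know combines
this expansion with Hoeffding's inequality \cite{Hoeffding}; see
Refs.~\cite{Morris,Innocenti}. The remaining work is then inside Hoeffding's
lemma. Its usual proof bounds the exponential by a chord, differentiates a
logarithmic moment generating function twice, bounds the second derivative
uniformly, and applies Taylor's theorem \cite[Lemma~2.2.1]{Raginsky}.

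In this work, we replace those four steps by the identity
\begin{equation}
\Big(1+y+\frac{y^2}{2}\Big)\Big(1-y+\frac{y^2}{2}\Big)=1+\frac{y^4}{4}.
\label{eq:identity}
\end{equation}
Catoni \cite{Catoni} used these two quadratics to estimate means of
heavy-tailed random variables. Our observation is that his method, centered
at the middle of the range, gives exactly the constant in
Eq.~\eqref{eq:main}. This is Theorem~\ref{thm:main}. Theorem~\ref{thm:mean}
gives the same guarantee for the unmodified sample mean of
Ref.~\cite{Acharya}. Both proofs take a few lines (Appendix~\ref{app:proof}),
and neither assumes a result from the works cited.

\section{Generalized Measurements}

A POVM is a finite family of operators $M_a\succeq0$ with $\sum_aM_a=\I$.
Measuring a state $\rho$ gives the outcome $a$ with probability
$\tr(\rho M_a)$. We write $\E$ for the average over outcomes.

\subsection{Informational completeness}

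The POVM is informationally complete (IC) if its elements span the Hermitian
operators. In that case every observable has an expansion
\begin{equation}
O=\sum_a x(a)M_a
\label{eq:score}
\end{equation}
with real coefficients. We call any such function $x$ a \emph{score} for $O$.
Taking the trace against $\rho$ gives
\begin{equation}
\E[x]=\tr(O\rho).
\label{eq:unbiased}
\end{equation}
Our proofs use no other property of the measurement.

\section{Classical Shadows with POVM\lowercase{s}}

We first recall why local observables have scores of small range, and then
state the guarantee for arbitrary scores.

\subsection{POVMs for the $n$-qubit system}

Given a single-qubit IC POVM, choose a score $s_\alpha$ for each Pauli matrix
$\sigma_\alpha$, and put
$D_a=\frac12\big(\I+\sum_\alpha s_\alpha(a)\sigma_\alpha\big)$. Then
\begin{equation}
\tr D_a=1,\qquad X=\sum_a\tr(XD_a)M_a
\label{eq:dual}
\end{equation}
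for every $X$, as one sees on the basis $\I,\sigma_x,\sigma_y,\sigma_z$. Any
Hermitian matrices satisfying Eq.~\eqref{eq:dual} will serve. Those of
Ref.~\cite{Acharya} are one choice (see Appendix~\ref{app:channel}).

Now measure each of the $n$ qubits, and assign to the outcome
$(a_1,\dots,a_n)$ the classical shadow
$\hat\rho=D_{a_1}\otimes\dots\otimes D_{a_n}$. By Eq.~\eqref{eq:dual},
$\tr(O\hat\rho)$ is a score for every product observable $O$, and by
linearity for every observable.

Suppose that $O$ is $k$-local, meaning that it acts as the identity outside a
set of $k$ qubits. Each qubit outside that set contributes a factor
$\tr D_a=1$, so
\begin{equation}
|\tr(O\hat\rho)|\le\kappa^k\|O\|,\qquad \kappa=\max_a\|D_a\|_1.
\label{eq:local}
\end{equation}
Here $\|\cdot\|$ is the operator norm and $\|\cdot\|_1$ is the trace norm.

\subsection{Noisy shadow}

If a known channel $\mathcal E$ acts on each qubit before the measurement,
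the experiment measures the POVM $\{\mathcal E^\dagger(M_a)\}$. This POVM is
IC whenever $\{M_a\}$ is IC and $\mathcal E$ is invertible as a linear map.
The noisy case therefore needs no separate argument.

\subsection{The algorithm and the guarantee of performance}

Take any POVM, on a system of any finite dimension, and observables
$O_1,\dots,O_L$ with scores $x_1,\dots,x_L$. Let $B>0$ be such that each
$x_i$ takes values in an interval of length $\sqrt B$. Let $c_i$ be the
midpoint of that interval, and let $V=B/4$. Then
\begin{equation}
\E[(x_i-c_i)^2]\le V\qquad\text{for all }i.
\label{eq:V}
\end{equation}
Fix $\epsilon>0$ and $0<\delta<1$, and write
\[
t=\epsilon/V,\qquad g(y)=1+y+y^2/2>0.
\]

\medskip
\noindent\textbf{Algorithm.}
\begin{enumerate}
\item Measure $N$ independent copies of $\rho$, obtaining the outcomes
$a^{(1)},\dots,a^{(N)}$.
\item For each $i$, form the corrected score
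\[
z_i(a)=c_i+\frac1t\log g\big(t\,(x_i(a)-c_i)\big).
\]
\item Output the averages $\bar o_i=\frac1N\sum_{j=1}^Nz_i(a^{(j)})$.
\end{enumerate}

\begin{theorem}
\label{thm:main}
For every state $\rho$, if $N\ge B\log(2L/\delta)/(2\epsilon^2)$, then
\begin{equation}
\Pr\Big(\max_{1\le i\le L}|\bar o_i-\tr(O_i\rho)|\ge\epsilon\Big)\le\delta.
\label{eq:guarantee}
\end{equation}
More generally, if the algorithm is run with any constants $c_i$ and $V>0$
that satisfy Eq.~\eqref{eq:V}, then $N\ge2V\log(2L/\delta)/\epsilon^2$
suffices.
\end{theorem}

For the first bound, the correction in step 2 is optional.

\begin{theorem}
\label{thm:mean}
For every state $\rho$, if $N\ge B\log(2L/\delta)/(2\epsilon^2)$, then
Eq.~\eqref{eq:guarantee} also holds for the sample means
$\bar o_i=\frac1N\sum_{j=1}^Nx_i(a^{(j)})$.
\end{theorem}

With $x_i=\tr(O_i\hat\rho)$ and the shadows of Ref.~\cite{Acharya}, we may
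take $B$ to be the constant $B(\{O\},\mathcal M)$ of that paper. Thus
Theorem~\ref{thm:main} proves its Theorem~1 as stated, and
Theorem~\ref{thm:mean} proves it for the exact output of its Algorithm~2. For
$k$-local observables and any single-qubit IC POVM, Eq.~\eqref{eq:local}
allows
\begin{equation}
B=4\kappa^{2k}\max_i\|O_i\|^2,
\label{eq:Blocal}
\end{equation}
which does not depend on $n$. The proofs are given in
Appendix~\ref{app:proof}.

\section{Examples}

We recover the explicit constants of Ref.~\cite{Acharya}, where the second
moments below were also computed. For a product of $k$ Pauli matrices, the
score is a product of $k$ scores $s_\alpha$. Its second moment is the
expectation value of the corresponding tensor product of the operators
$Q_\alpha=\sum_as_\alpha(a)^2M_a$. We take $c_i=0$ throughout.

\subsection{Pauli-6}

The elements are $M_{\alpha,\pm}=\frac16(\I\pm\sigma_\alpha)$, so
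$\sigma_\alpha=3M_{\alpha,+}-3M_{\alpha,-}$. Hence
$D_{\alpha,\pm}=\frac12(\I\pm3\sigma_\alpha)$ and $\kappa=3$.
Equation~\eqref{eq:Blocal} gives $B=4\times9^k$ for all $k$-local observables
of norm at most one. Since $Q_\alpha=3\I$, products of $k$ Pauli matrices
admit $V=3^k$. For these, Theorem~\ref{thm:main} reduces the number of copies
in Eq.~\eqref{eq:main} by a factor $3^k$, which matches the scaling of
Ref.~\cite{Huang}.

\subsection{Pauli-4}

Up to the sign conventions for the axes, the elements are
$M_\alpha=\frac16(\I+\sigma_\alpha)$ for $\alpha=x,y,z$, together with
$\I-\sum_\alpha M_\alpha$. Since $\sigma_\alpha=6M_\alpha-\I$, the score
$s_\alpha$ is $5$ on the outcome $\alpha$ and $-1$ on the others. Products of
$k$ Pauli matrices therefore admit $B=4\times25^k$. Since
$Q_\alpha=\I+24M_\alpha=5\I+4\sigma_\alpha$, they also admit $V=9^k$.

\section{Discussions}

Hoeffding's lemma is needed in the earlier proofs because the average of
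$e^{tx}$ involves every moment of $x$. For the corrected score, the
exponential is a quadratic polynomial in $x$, and its average can be read
off. Equation~\eqref{eq:identity} shows that the same correction controls the
lower tail. The price is an estimator that depends on $\epsilon$ and is in
general biased. Theorem~\ref{thm:mean} removes both drawbacks at the cost of
one derivative.

We claim no new concentration inequality. For a single observable, the
second-moment bound in Theorem~\ref{thm:main} is that of Catoni
\cite[Proposition~1.2]{Catoni}, who uses the odd part of $\log g$. The tail
bound in Theorem~\ref{thm:mean} is Hoeffding's, and the scalar inequality
from which we derive it is due to Delyon \cite{Delyon}. The contribution is
the short route from these ideas to Eq.~\eqref{eq:main} with no loss in the
constant. We are not aware of an earlier use of them for this purpose.

The second-moment bound may also be useful by itself. When $V$ is the largest
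squared shadow norm, the median of means analysis of Ref.~\cite{Huang} asks
for $68V\log(2L/\delta)/\epsilon^2$ copies. Fu {\it et~al.}~\cite{Fu} approach
the constant $2$ asymptotically with a modified median of means, whereas
Theorem~\ref{thm:main} has this constant at every sample size. It applies to
any choice of scores, including those optimized for an overcomplete POVM
\cite{Caprotti}.

\appendix

\section{Appendix}

\subsection{Inverse of the measurement channel}
\label{app:channel}

This subsection only checks that the shadows of Ref.~\cite{Acharya} are among
those we cover. The proofs of the theorems do not use it.

Those shadows are $D_a=\mathcal M_1^{-1}(\proj{\psi_a})$, where $\psi_a$ is a
unit eigenvector of $M_a$ and
$\mathcal M_1(Y)=\sum_a\tr(YM_a)\proj{\psi_a}$. This map preserves the trace,
so $\tr D_a=1$. Applying its inverse gives $Y=\sum_a\tr(YM_a)D_a$, and
therefore
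\[
\tr(XY)=\sum_a\tr(XD_a)\tr(YM_a)
\]
for all $X$ and $Y$. This is Eq.~\eqref{eq:dual}. If the $m$-th eigenvector
is drawn at random with probability $p(m|a)$, the same argument applies to
the POVM with outcomes $(a,m)$ and elements $p(m|a)M_a$.

For completeness, we verify that the inverse exists. In Ref.~\cite{Acharya},
$p(m|a)$ is either proportional to a fixed strictly monotonic function of the
eigenvalue, or uniform over the top eigenvectors. A qubit operator has at
most two eigenvalues. Hence the average output state for the outcome $a$ can
be written as $\alpha_a\I+\beta_aM_a$, with all the $\beta_a$ nonzero and of
one sign. (If $M_a\propto\I$, we may choose $\beta_a$ freely.) If $Y$ is
Hermitian and $\mathcal M_1(Y)=0$, then $\tr Y=0$, and so
\[
0=\tr\big(Y\mathcal M_1(Y)\big)=\sum_a\beta_a\big(\tr(YM_a)\big)^2.
\]
Informational completeness now forces $Y=0$.

\subsection{Sample complexity}
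\label{app:proof}

Fix one observable and drop the index $i$. Replacing $O$ by $O-c\I$ and $x$
by $x-c$ shifts the target and the estimate equally, so we may assume $c=0$.
Write $o=\tr(O\rho)=\E[x]$, and note that $t^2V=t\epsilon$.

\subsubsection{The Guarantee for the Corrected Scores}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By definition, $e^{tz}=g(tx)$. Since $g(y)g(-y)=1+y^4/4\ge1$, we also have
$e^{-tz}\le g(-tx)$. Taking averages, and using $\E[x^2]\le V$ and
$1+u\le e^u$, we get for either sign
\begin{equation}
\E[e^{\pm tz}]\le1\pm to+\frac{t\epsilon}{2}\le e^{\pm to+t\epsilon/2}.
\label{eq:one}
\end{equation}
By Markov's inequality and the independence of the copies,
\begin{align}
\Pr\big(\pm(\bar o-o)\ge\epsilon\big)
&\le e^{-Nt\epsilon}\big(\E[e^{\pm t(z-o)}]\big)^N\nonumber\\
&\le e^{-Nt\epsilon/2}=e^{-N\epsilon^2/(2V)}.
\label{eq:markov}
\end{align}
This is at most $\delta/(2L)$ when $N\ge2V\log(2L/\delta)/\epsilon^2$.
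Summing over the two signs and the $L$ observables gives
Eq.~\eqref{eq:guarantee}. For $V=B/4$, the condition on $N$ is exactly
Eq.~\eqref{eq:main}.
\end{proof}

\subsubsection{The Guarantee for the Sample Mean}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
The function $(1+y+y^2/3)\,e^{y^2/6-y}$ has derivative
$\frac19y^3e^{y^2/6-y}$, so its minimum is its value $1$ at $y=0$. This proves
Delyon's inequality,
\[
e^y\le e^{y^2/6}\,(1+y+y^2/3).
\]
Take $y=\pm tx$. Since $x^2\le B/4=V$ for every outcome, we have
$y^2\le t\epsilon$. Both factors on the right are positive, so we may replace
$y^2$ by $t\epsilon$ in each. Averaging gives
\[
\E[e^{\pm tx}]\le e^{t\epsilon/6}\Big(1\pm to+\frac{t\epsilon}{3}\Big)
\le e^{\pm to+t\epsilon/2}.
\]
This is the final bound of Eq.~\eqref{eq:one} with $x$ in place of $z$.
Equation~\eqref{eq:markov} and the sum over signs and observables then apply
unchanged.
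\end{proof}

\end{document}
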